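# The Price of Left–Right Equivalence for Extended Kalman Filters on Matrix Lie Groups at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a full-order covariance reset, the left- and right-invariant extended Kalman filters on a matrix Lie group coincide. This paper determines where the common filter lies relative to the two filters without reset, and whether it is more accurate. The filters are correctly tuned, and the initial error and all noises have size $\epsilon\to0$. For every smooth system and each fixed time, the common estimate is the geodesic midpoint of the two reset-free estimates up to order $\epsilon^3$, and the mean-square errors obey a parallelogram law at order $\epsilon^4$. For group-affine systems with invariant noise and isometric outputs, we compute the differences at that order exactly. We then consider attitude estimation with isotropic gyroscope noise and fixed reference vectors whose information matrix is positive definite and anisotropic. There the reset *strictly increases* the mean-square error of the filter matched to the measurements, about every axis and for every motion. This holds from the second update for an isotropic prior, and after a fixed transient otherwise, up to times exponential in $\epsilon^{-2}$. The reset is also eventually harmful in persistently excited landmark localization with exact odometry. With isotropic attitude information, by contrast, its strength is optimal.

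## I. Introduction

The extended Kalman filter (EKF) is the usual tool for estimating orientations, poses and other states on a matrix Lie group. Its covariance describes an error in the Lie algebra, which may be left- or right-invariant. The invariant EKF [3] accordingly has two versions, and the customary advice is to use the one whose handedness matches the measurements.

A second design choice is the *covariance reset*, which re-expresses the covariance around the corrected estimate. Its proper form has long been discussed in the attitude literature [4]–[8]. Maurer, Basso, Schmidt-Didlaukies and Bryne [1], and in parallel Ge et al. [2], proved that the full-order reset makes the left and right filters identical. Both works support the reset with inertial navigation simulations, and [2] reports that it improves the asymptotic performance of every version of the filter. The reset also arises in Gauss–Newton formulations of the update [12].

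The evidence is not uniform. In both [1] and [2], the matched filter without reset does better during the early transient. In the simulations of [10], the reset gives a significant gain only together with a second geometric correction. Reset-free invariant filters can preserve unobservable directions [14], and the iterated filter of [13] omits the reset deliberately. These arguments rest on simulation, on the analysis of a single update, or on unobservability. We know of no theorem that ranks the mean-square errors of these recursive filters on an observable system.

The equivalence theorem thus leaves three principal filters: the left and right filters without reset, and the common filter with reset. We ask where the third lies in relation to the first two, and whether independence of handedness costs accuracy. The contributions, all for small noise and correct tuning, are threefold.

First, for every smooth system and fixed time, the filter with reset is asymptotically the midpoint of the other two (Theorem 1). At the order where the mean-square errors separate, it is never worse than their average.

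Second, for group-affine systems with invariant noise and isometric outputs, we compute these error differences (Theorem 2). An innovation changes the error covariance through three terms of equal order, and the reset reproduces only one of them.

Third, we determine the sign of the effect. In attitude estimation with anisotropic, full-rank vector information and isotropic gyroscope noise, an omitted term opposes the reset and outweighs it. After a transient, the matched reset-free filter is strictly the best of the three over exponentially long horizons, and the best reset has the opposite sign (Theorem 3). For landmark localization with exact odometry and persistent excitation, the best reset strength tends to zero (Theorem 4). With isotropic attitude information, the usual strength is the best one (Proposition 1). The improvement observed in [1], [2] is therefore not a general property of the reset.

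Comparing estimators by the first term in which their risks differ is the idea of second-order efficiency [17]. Two of our three terms have counterparts in the Riccati equations of minimum-energy filters [15], [16]. Expressing one error-state filter as another with a transformed covariance follows [1], [11].

Section II fixes notation and Section III defines the filters. Section IV proves the midpoint property, Section V treats invariant systems, and Section VI contains the case studies. Section VII concludes.

## II. Preliminaries

### A. Notation

Let $\mathrm G$ be a matrix Lie group of dimension $r$, with Lie algebra identified with $\mathbb R^r$ through $(\cdot)^\wedge$. We write $[u,v]=\mathrm{ad}_uv$, and $\mathrm df(g)$ for the derivative of $\xi\mapsto f(g\exp\xi)$ at zero. The right group Jacobian is $\mathrm J_\zeta=\sum_{j\ge0}(-\mathrm{ad}_\zeta)^j/(j+1)!$. Near the origin,

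$$\log(\exp u\exp v)=u+v+\tfrac12[u,v]+\mathcal O\big(|u||v|(|u|+|v|)\big).\tag{1}$$

The symbols $\prec$ and $\preceq$ denote the Loewner order. For a symmetric matrix $M$, put

$$T_M(v)=\mathrm{ad}_v^\top M+M\,\mathrm{ad}_v.\tag{2}$$

This is bilinear in $(M,v)$. We call $M$ *ad-invariant* if $T_M\equiv0$.

### B. Small-Noise Expansions

We write $X=\mathcal O_*(\epsilon^j)$ if $\|X\|_{L^p}=\mathcal O(\epsilon^j)$ for every $p<\infty$. A family of random vectors is *regular* if

$$X=\epsilon X'+\epsilon^2X''+\mathcal O_*(\epsilon^3),$$

where $X'$ is a centered linear functional of the underlying Gaussian noise and $X''$ has all moments. For regular scalars, define the trilinear expression

$$\mathcal C(X,Y,Z)=\operatorname{Cov}(X'',Y'Z')+\operatorname{Cov}(Y'',X'Z')+\operatorname{Cov}(Z'',X'Y').\tag{3}$$

**Lemma 1.** *Let $X,Y,Z$ be regular.*

1. *Their joint third cumulant is $\epsilon^4\mathcal C(X,Y,Z)+\mathcal O(\epsilon^5)$. If $X',Y',Z'$ are uncorrelated, the same expansion holds for $\mathbb E[XYZ]$.*
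2. *If $W$ is a regular vector and $b$ is a symmetric bilinear form, adding $b(W,W)$ to $X$ adds $2b(\mathbb E[W'Y'],\mathbb E[W'Z'])$ to (3).*

*Proof.* For the first claim, multiply the expansions and use that centered Gaussian variables have no third moments. The second is the Gaussian fourth-moment formula applied to $\operatorname{Cov}(b(W',W'),Y'Z')$. ∎

We use two standard facts about stochastic differential equations on a bounded time interval, with smooth coefficients having bounded derivatives, and with noise and Gaussian initial error scaled by $\epsilon$. The solution has a Taylor expansion in $\epsilon$ to any order $j$, with remainder $\mathcal O_*(\epsilon^{j+1})$, whose coefficients solve the formally differentiated equations [18], [19]. It leaves a fixed neighborhood of the noise-free solution with probability $\mathcal O(e^{-c/\epsilon^2})$ for some $c>0$ [20].

## III. Extended Kalman Filters with Weighted Resets

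### A. System Dynamics and Measurements

Consider the Stratonovich system of [1] with scaled noise,

$$\dot g=g[a_t(g)+\epsilon B_t(g)\mu]^\wedge,\qquad y_n=c_n(g(t_n))+\epsilon D_n(g(t_n))\eta_n,\qquad g(0)=\hat g_0\exp(\epsilon\xi_\circ).\tag{4}$$

Here $0=t_0<t_1<\cdots$, and known inputs are absorbed in the time dependence. The white noise $\mu$ has intensity $Q\succeq0$, while $\eta_n\sim\mathcal N(0,I)$ and $\xi_\circ\sim\mathcal N(0,P_0)$ with $P_0\succ0$. All are independent. The coefficients are smooth in $g$, with derivatives piecewise continuous in $t$. We assume $D_nD_n^\top\succ0$ and that the noise-free solution exists for all $t\ge0$.

### B. The Filters

Each filter starts at $(\hat g_0,P_0)$ and reports the covariance $\epsilon^2P$. Between measurements,

$$\dot{\hat g}=\hat g\,a_t(\hat g)^\wedge,\qquad \dot P=AP+PA^\top+BQB^\top,\qquad A=\mathrm da_t(\hat g)-\mathrm{ad}_{a_t(\hat g)},\tag{5}$$

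with coefficients evaluated at $\hat g$. At a measurement, let $\nu=y_n-c_n(\hat g)$, $C=\mathrm dc_n(\hat g)$, $S=CPC^\top+DD^\top$ and $K=PC^\top S^{-1}$. Then

$$\zeta=K\nu,\qquad \hat g^+=\hat g\exp\zeta,\qquad P^+=\Gamma(\zeta)(I-KC)P\,\Gamma(\zeta)^\top.\tag{6}$$

A smooth matrix function $\Gamma$ is a *reset of weight* $\alpha\in\mathbb R$ if

$$\Gamma(\zeta)=I-\alpha\,\mathrm{ad}_\zeta+\mathcal O(|\zeta|^2).\tag{7}$$

The right-invariant filters also have this form. By the proof of [1, Theorem 1], the substitution $\bar P=\mathrm{Ad}_{\hat g}P\mathrm{Ad}_{\hat g}^\top$ identifies their propagation and gain with those above, with correction $\bar\zeta=\mathrm{Ad}_{\hat g}\zeta$. A right filter whose reset is a power series $f(\mathrm{ad}_{\bar\zeta})$ is therefore (5)–(6) with

$$\Gamma(\zeta)=\mathrm{Ad}_{\hat g^+}^{-1}f(\mathrm{ad}_{\bar\zeta})\mathrm{Ad}_{\hat g}=e^{-\mathrm{ad}_\zeta}f(\mathrm{ad}_\zeta).$$

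The table lists the filters compared in [1] and the parallel-transport reset of [9].

| Filter | $\Gamma(\zeta)$ | Weight |
|---|---|---|
| Left, no reset (L) | $I$ | $0$ |
| Left or right, full order (FO) | $\mathrm J_\zeta$ | $1/2$ |
| Left, first order | $I-\frac12\mathrm{ad}_\zeta$ | $1/2$ |
| Right, first order | $e^{-\mathrm{ad}_\zeta}(I+\frac12\mathrm{ad}_\zeta)$ | $1/2$ |
| Parallel transport | $e^{-\mathrm{ad}_\zeta/2}$ | $1/2$ |
| Right, no reset (R) | $e^{-\mathrm{ad}_\zeta}$ | $1$ |

Let $\hat g_n^\Gamma$ be the estimate after update $n$. Its error and its true mean-square error matrix are

$$\xi_n^\Gamma=\log\big((\hat g_n^\Gamma)^{-1}g(t_n)\big),\qquad \Sigma_n^\Gamma=\mathbb E[\xi_n^\Gamma\xi_n^{\Gamma\top}].$$

Outside a neighborhood of the identity, $\log$ is extended as any bounded measurable function. The error is set to zero if the state or filter ceases to exist. On $\mathrm{SO}(3)$ we take the principal logarithm, so that $\operatorname{tr}\Sigma_n^\Gamma$ is the mean-square error angle.

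### C. Linearization

When all innovations vanish, all the filters coincide. Denote the resulting deterministic matrices by $P(t),C_n,S_n,K_n$, with $P_n^-$ and $P_n$ the values of $P$ before and after update $n$. Let $F(t,s)$ be the transition matrix of $A$, and put

$$F_n=F(t_n,t_{n-1}),\qquad \Lambda_n=I-K_nC_n,\qquad L_{n,l}=\Lambda_nF_n\cdots\Lambda_{l+1}F_{l+1},\qquad L_{l,l}=I.\tag{8}$$

From now on, $\xi_n$ and $\nu=(\nu_1,\dots,\nu_n)$ denote the error and innovations of filter L. Near $\nu=0$, the measurements, and hence the estimates of all the filters, are smooth functions of $\nu$.

For fixed $n$ we may cut off all maps outside neighborhoods of their noise-free arguments. By Section II-B, this changes $\Sigma_n^\Gamma$ by an exponentially small amount and makes the errors and innovations regular. Their first coefficients are the error and innovations of the linear Kalman filter for the linearized system. Consequently [21],

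$$\xi_n',\nu_1',\dots,\nu_n'\ \text{ are independent, with covariances }\ P_n,S_1,\dots,S_n.\tag{9}$$

## IV. The Midpoint Property

This section shows that, to leading order, a reset acts only through its weight. Define

$$\rho_l(z)=-\mathrm{ad}_{K_lz}P_l-P_l\,\mathrm{ad}_{K_lz}^\top,\qquad \psi_{n,l}(\nu)=\sum_{m=l+1}^nL_{m-1,l}^\top F_m^\top C_m^\top S_m^{-1}\nu_m,$$

$$d_n(\nu)=\sum_{l=1}^{n-1}L_{n,l}\,\rho_l(\nu_l)\,\psi_{n,l}(\nu).\tag{10}$$

The quadratic polynomial $d_n$ contains only products of innovations at different times, so $\mathbb E\,d_n(\nu')=0$. Write $M_{n,l}=\operatorname{Cov}\psi_{n,l}(\nu')$. The summands in (10) are uncorrelated, and hence

$$V_n:=\operatorname{Cov}d_n(\nu')=\sum_{l=1}^{n-1}L_{n,l}\,\mathbb E\big[\rho_l(\nu_l')M_{n,l}\rho_l(\nu_l')\big]L_{n,l}^\top.\tag{11}$$

**Lemma 2.** *For a reset of weight $\alpha$ and fixed $n$,*

$$\delta_n:=\log\big((\hat g_n^{\rm L})^{-1}\hat g_n^\Gamma\big)=\alpha\,d_n(\nu)+\mathcal O(|\nu|^3).$$

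*Proof.* We prove this by induction, together with

$$P_n^\Gamma-P_n^{\rm L}=\alpha\Pi_n+\mathcal O(|\nu|^2),\qquad \Pi_n=\sum_{l=1}^nL_{n,l}\rho_l(\nu_l)L_{n,l}^\top.$$

Both claims are trivial for $n=0$. Both filters stay within $\mathcal O(|\nu|)$ of their noise-free values, and by hypothesis their estimates differ by $\mathcal O(|\nu|^2)$. After propagation the two differences are therefore

$$\delta^-=F_n\delta_{n-1}+\mathcal O(|\nu|^3)\quad\text{and}\quad\alpha\Pi^-+\mathcal O(|\nu|^2),\qquad \Pi^-=F_n\Pi_{n-1}F_n^\top.$$

The innovations differ by $-C_n\delta^-+\mathcal O(|\nu|^3)$. Differentiating the gain with respect to $P$ shows that the gains differ by $\alpha\Lambda_n\Pi^-C_n^\top S_n^{-1}+\mathcal O(|\nu|^2)$. By (1),

$$\delta_n=\delta^-+\zeta^\Gamma-\zeta^{\rm L}+\mathcal O(|\nu|^3)=\Lambda_n\big(\delta^-+\alpha\Pi^-C_n^\top S_n^{-1}\nu_n\big)+\mathcal O(|\nu|^3).$$

This is the recursion satisfied by $\alpha d_n$. Finally, the derivative of $P\mapsto(I-KC)P$ is $\Pi^-\mapsto\Lambda_n\Pi^-\Lambda_n^\top$, and the reset adds $\alpha\rho_n(\nu_n)+\mathcal O(|\nu|^2)$ by (7). ∎

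**Theorem 1.** *For the system (4) and each fixed $n$, there is a matrix $U_n$ such that every reset of weight $\alpha$ satisfies*

$$\Sigma_n^\Gamma-\Sigma_n^{\rm L}=\epsilon^4\Delta_n(\alpha)+\mathcal O(\epsilon^5),\qquad \Delta_n(\alpha)=\alpha^2V_n-\alpha(U_n+U_n^\top).\tag{12}$$

*Moreover,*

$$\hat g_n^{\rm FO}=\hat g_n^{\rm L}\exp\Big(\tfrac12\log\big((\hat g_n^{\rm L})^{-1}\hat g_n^{\rm R}\big)+\mathcal O(|\nu|^3)\Big),\tag{13}$$

$$\Sigma_n^{\rm FO}=\tfrac12\big(\Sigma_n^{\rm L}+\Sigma_n^{\rm R}\big)-\tfrac14\epsilon^4V_n+\mathcal O(\epsilon^5).\tag{14}$$

*Both identities hold with FO replaced by any reset of weight $1/2$.*

*Proof.* Since $\delta_n=\mathcal O_*(\epsilon^2)$, (1) gives

$$\xi_n^\Gamma=\xi_n-\delta_n-\tfrac12[\delta_n,\xi_n]+\mathcal O_*(\epsilon^4).$$

We expand its outer product and take expectations. First, $\mathbb E[\delta_n\delta_n^\top]=\epsilon^4\alpha^2V_n+\mathcal O(\epsilon^5)$. Next, $\mathbb E\big[\xi_n[\delta_n,\xi_n]^\top\big]=\mathcal O(\epsilon^5)$, because $d_n(\nu')$ is centered and independent of $\xi_n'$. Since $\xi_n'$ is centered, (9) also gives

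$$\mathbb E[\xi_nf(\nu)^\top]=\mathcal O(\epsilon^5)\quad\text{for every smooth }f=\mathcal O(|\nu|^3).\tag{15}$$

Thus the remainder in Lemma 2 does not contribute to $\mathbb E[\xi_n\delta_n^\top]$. By Lemma 1 there is a matrix $U_n$, which does not involve $\Gamma$, such that

$$\mathbb E[\xi_nd_n(\nu)^\top]=\epsilon^4U_n+\mathcal O(\epsilon^5).\tag{16}$$

All other terms in the difference of outer products are $\mathcal O_*(\epsilon^5)$. This proves (12). Taking $\alpha=1/2$ and $\alpha=1$ in Lemma 2 and in (12) gives (13) and (14). ∎

The choice of the left error in $\Sigma_n^\Gamma$ does not favor the left filter. Let $\chi(\hat g,\xi)$ be another smooth error with $\chi(\hat g,0)=0$, such as the right error or a position error, truncated in the same way. Let $X=\partial_\xi\chi$ at the noise-free point. The cubic terms of $\chi\chi^\top$ are at least quadratic in $\xi$. A change of filter alters them, at order $\epsilon^4$, by products of type $\xi_n'\xi_n'd_n$ and $\nu'\xi_n'd_n$, which have mean zero. Hence (12) holds for $\chi$ with $X\Delta_nX^\top$.

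If $V_n\ne0$, the mean-square error at order $\epsilon^4$ is a parabola in $\alpha$ with vertex

$$\alpha_n^*=\operatorname{tr}U_n/\operatorname{tr}V_n.$$

At this order, FO is never the worst of L, FO and R. It is strictly the best exactly when $1/4<\alpha_n^*<3/4$.

## V. The Optimal Weight for Invariant Systems

We now compute $U_n$ in the setting for which the left-invariant filter is designed.

**Assumptions.** The system is called *invariant* if the following hold.

1. The drift $f_t(g)=g\,a_t(g)^\wedge$ is group affine, meaning $f_t(gh)=f_t(g)h+gf_t(h)-gf_t(I)h$, and $B_t=I$.
2. The output is $y_n=g(t_n)\cdot b_n+\epsilon\eta_n$, where $\mathrm G$ acts smoothly on the output space by Euclidean isometries. The action may depend on $n$.

Stacked vector measurements with unequal isotropic noise levels are covered by rescaling. The navigation model of [1] without biases is invariant, since $\mathrm{SE}_2(3)$ acts on $\mathbb R^3$ by $x\mapsto Rx+p$.

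Under the first assumption, the noise-free left error has a linear logarithm [3]. With noise, this gives

$$\dot\xi=A_t\xi+\epsilon\,\mathrm J_\xi^{-1}\mu\tag{17}$$

between measurements, where $A_t$ does not depend on the estimate.

Under the second assumption, we rotate each innovation by the inverse of the orthogonal part of the predicted estimate. The rotated noise is again standard Gaussian and independent of the past. Hence, in law,

$$\nu_n=\exp(\xi_n^-)\cdot b_n-b_n+\epsilon\eta_n,$$

where $\xi_n^-$ is the error before the update, and filter L has deterministic gains. The noise-free part of the rotation is absorbed in $C_n,S_n,K_n$. The rest changes $d_n$ by $\mathcal O(|\nu|^3)$, which does not affect $U_n$, by (15). We use rotated innovations from here on.

Let $\Theta_u$ be the skew-symmetric linear part of the infinitesimal action of $u$, so that

$$\exp(u)\cdot b_n=b_n+C_nu+\tfrac12\Theta_uC_nu+\mathcal O(|u|^3).$$

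Define the information matrix $H_n=C_n^\top C_n$, and the symmetric output Hessian $N_n(z)$ by $u^\top N_n(z)u=z^\top\Theta_uC_nu$.

**Lemma 3.** *For all $u,v\in\mathbb R^r$, omitting the index $n$,*

$$N(Cv)=\tfrac12T_H(v),\qquad u^\top N(Cu)u=0,\qquad 2u^\top N(Cu)v=-u^\top N(Cv)u.$$

*Proof.* The action preserves brackets, so $C[v,u]=\Theta_vCu-\Theta_uCv$. Skew-symmetry gives

$$u^\top H[v,u]=(Cu)^\top(\Theta_vCu-\Theta_uCv)=(Cv)^\top\Theta_uCu.$$

This is the first identity. The other two follow from it and the antisymmetry of the bracket. ∎

Define symmetric trilinear forms $\kappa_n$ through their diagonal values $\kappa_n(x)=\kappa_n(x,x,x)$, by $\kappa_0=0$ and

$$\kappa_n(x)=\kappa_{n-1}(x_{t_{n-1}})+3\int_{t_{n-1}}^{t_n}x_t^\top[P(t)x_t,Qx_t]\,dt,\qquad x_t=F(t_n,t)^\top\Lambda_n^\top x.\tag{18}$$

Identifying bilinear forms with matrices, put

$$\beta_n(z)=\tfrac12\rho_n(z)+P_nN_n(z)P_n+\kappa_n(\cdot,\cdot,C_n^\top z).\tag{19}$$

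**Theorem 2.** *For an invariant system, (12) holds with*

$$U_n=\sum_{l=1}^{n-1}L_{n,l}\,\mathbb E\big[\beta_l(\nu_l')M_{n,l}\rho_l(\nu_l')\big]L_{n,l}^\top.\tag{20}$$

*Proof.* We first show that $\kappa_n(x)=\mathcal C(X,X,X)$ for $X=x^\top\xi_n$, and that $\beta_n$ describes the mixed cumulant of the error and the innovation.

*Propagation.* Let $W=\int\mu\,dt$. By (17),

$$d\xi'=A_t\xi'dt+dW,\qquad d\xi''=A_t\xi''dt+\tfrac12[\xi',dW].$$

There is no Itô correction, since $Q$ is symmetric and the bracket is antisymmetric. If $\dot x_t=-A_t^\top x_t$ and $X_t=x_t^\top\xi(t)$, then $X_t'$ and $X_t''$ are martingales. Itô's formula gives

$$\frac d{dt}\mathcal C(X_t,X_t,X_t)=3\,\mathbb E\big[X_t'\,x_t^\top[\xi',Qx_t]\big]=3x_t^\top[P(t)x_t,Qx_t].\tag{21}$$

*Update.* Omit the index $n$, and let $\kappa^-$ be the trilinear form (3) of $\xi^-$. Put $X=x^\top\xi$, $Z=z^\top\nu$, $u=Px$ and $v=KSz$. Since $K=PC^\top$, (1) gives, up to $\mathcal O_*(\epsilon^3)$,

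$$Z=z^\top C\xi^-+\epsilon z^\top\eta+\tfrac12(\xi^-)^\top N(z)\xi^-,$$

$$X=x^\top\Lambda\xi^--\epsilon x^\top K\eta-\tfrac12(\xi^-)^\top N(Cu)\xi^--\tfrac12x^\top[K\nu,\xi].$$

At first order $\xi^-=\xi+K\nu$. By (9), the first coefficient of $(\xi^-,\xi,K\nu)$ thus has covariance $(u,u,0)$ with $X'$ and $(v,0,v)$ with $Z'$. The independent Gaussian $\eta$ adds no third cumulant to the linear parts. Lemmas 1 and 3 give

$$\mathcal C(X,X,X)=\kappa^-(\Lambda^\top x)-3u^\top N(Cu)u=\kappa^-(\Lambda^\top x).$$

Together with (21), this is the recursion (18). In the same way,

$$\mathcal C(X,X,Z)=\kappa^-(\Lambda^\top x,\Lambda^\top x,C^\top z)+u^\top N(z)u-2u^\top N(Cu)v-x^\top[v,u].$$

The first term is $\kappa_n(x,x,C^\top Sz)$, because $C\Lambda=S^{-1}C$. The next two add up to $u^\top N(Sz)u$, by Lemma 3 and $z+Cv=Sz$. The last is $\frac12x^\top\rho(Sz)x$. Therefore

$$\mathcal C(x^\top\xi_n,x^\top\xi_n,z^\top\nu_n)=x^\top\beta_n(S_nz)x.\tag{22}$$

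*Transport.* Fix $l<m\le n$. Over any later step $j>l$,

$$\xi_j'=\Lambda_jF_j\xi_{j-1}'+s_j,\qquad \xi_j''=\Lambda_jF_j\xi_{j-1}''+\tilde s_j.$$

Here $s_j$ is a centered function of the new noise, and $\tilde s_j$ is a function of $\xi_{j-1}'$ and the new noise. The same holds for $\nu_j$, with $C_jF_j$ in place of $\Lambda_jF_j$.

Consider (3) for components of $(\xi_j,\xi_j,\nu_l)$ when $j<m$, of $(\xi_m,\nu_m,\nu_l)$ when $j=m$, and of $(\xi_j,\nu_m,\nu_l)$ when $j>m$. The terms $s_j$ contribute nothing, being centered and independent of the past. The terms $\tilde s_j$ contribute nothing either, because they multiply $\nu_l'$, which by (9) is centered and independent of the other factors. Only the linear maps remain, so (22) yields

$$\mathcal C(x^\top\xi_n,z_m^\top\nu_m,z_l^\top\nu_l)=x^\top L_{n,l}\,\beta_l(S_lz_l)\,L_{m-1,l}^\top F_m^\top C_m^\top z_m.$$

Let $\tilde d_n$ be (10) with $\beta_l$ in place of $\rho_l$. The right-hand side equals $\mathbb E[x^\top\tilde d_n(\nu')\,z_m^\top\nu_m'\,z_l^\top\nu_l']$. Each component of $d_n$ is a linear combination of products $z_m^\top\nu_m\,z_l^\top\nu_l$. Lemma 1 and (16) therefore give $U_n=\mathbb E[\tilde d_n(\nu')d_n(\nu')^\top]$, which is (20). ∎

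By (22), $\beta_n$ is the leading linear response of the error covariance to the innovation. Its three terms come from the change of reference point, the curvature of the output, and the skewness created by process noise. The full-order reset accounts for the first only.

Formula (20) simplifies when $\kappa_l=0$ and $H_l\succ0$. Write $\nu_l'=C_l\theta_l+\nu_l^\perp$ with $C_l^\top\nu_l^\perp=0$. The two parts are independent, since $S_l=I+C_lP_l^-C_l^\top$ preserves the range of $C_l$. The correction $\zeta_l=K_l\nu_l'=P_lH_l\theta_l$ depends only on $\theta_l$. By Lemma 3, we may then replace $\beta_l$ in (20) by its conditional mean

$$\bar\beta_l=\tfrac12\rho_l+\tfrac12P_lT_{H_l}(\theta_l)P_l,\qquad\text{where }\ \rho_l=-P_lT_{P_l^{-1}}(\zeta_l)P_l.\tag{23}$$

## VI. Case Studies

### A. Attitude from Vector Measurements

Let $g\in\mathrm{SO}(3)$ map world coordinates to body coordinates, and let $\omega_t$ be the known gyroscope reading. With the sampling period as the unit of time,

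$$\dot g=-\omega_t^\wedge g+\epsilon g\mu^\wedge,\qquad Q=qI,\quad q>0,\qquad y_n=(gb^1,\dots,gb^s)+\epsilon\eta_n.\tag{24}$$

Adding the isotropic noise to $\omega_t$ instead gives the same generator and the same filters. The lengths of the fixed reference vectors $b^i$ encode the sensor accuracies. The system is invariant with $A_t=0$, and L is the matched filter. If $g^\top$ is used as the state, as in [1], the names L and R are exchanged.

The information matrix is $H=\sum_i(|b^i|^2I-b^ib^{i\top})$. It is positive definite unless the vectors are collinear. Throughout, $\{i,j,k\}=\{1,2,3\}$. The eigenvalues of $H$ satisfy

$$h_k\le h_i+h_j,\tag{25}$$

since $(h_i+h_j-h_k)/2$ is an eigenvalue of the positive semidefinite matrix $\sum_mb^mb^{m\top}$. The sign of the effect of the reset comes from (25) and the following property of the scalar Riccati recursion.

**Lemma 4.** *Let $w_0>0$ be constant, and let $w_l(h)=h+\phi(w_{l-1}(h))$ with $\phi(x)=x/(1+qx)$. If $h_i,h_j,h_k>0$ satisfy (25) and $h_i\ne h_j$, then for all $l\ge1$,*

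$$0<\frac{w_l(h_j)-w_l(h_i)}{h_j-h_i}<\frac{w_l(h_k)}{h_k}.$$

*Proof.* In this proof, primes denote derivatives. We have $\phi'>0$, $\phi''<0$, $\phi'''>0$, and

$$(\phi\circ w)''=\phi''w'^2+\phi'w'',\qquad(\phi\circ w)'''=\phi'''w'^3+3\phi''w'w''+\phi'w'''.$$

By induction, $w=w_l$ satisfies $w>0$, $w'\ge1$, $w''\le0$ and $w'''\ge0$ on $[0,\infty)$.

The interval between $h_i$ and $h_j$ lies inside $[0,h_i+h_j]$ and has the same midpoint. The average of the convex function $w'$ is at least as large on the larger interval. Using this, then concavity with (25), and finally $w(0)>0$, we obtain

$$1\le\frac{w(h_j)-w(h_i)}{h_j-h_i}\le\frac{w(h_i+h_j)-w(0)}{h_i+h_j}\le\frac{w(h_k)-w(0)}{h_k}<\frac{w(h_k)}{h_k}.\qquad∎$$

To compare long-run performance at a fixed noise level, we need a remainder that is uniform in time.

**Lemma 5.** *For (24) with $H\succ0$ and any reset $\Gamma$, there is $c>0$ such that the remainder in (12) is $\mathcal O(\epsilon^5)$ uniformly in $\omega$ and in $n\le e^{c/\epsilon^2}$.*

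*Proof.* Since $Q,H\succ0$, the matrices $P_n$ converge to a positive definite limit independent of $P_0$ [21]. Also $P_n^-\succeq qI$, so

$$\|H^{1/2}\Lambda_nH^{-1/2}\|=\|(I+H^{1/2}P_n^-H^{1/2})^{-1}\|\le(1+q\min_ih_i)^{-1}<1.\tag{26}$$

Rotate the innovations of filter $\Gamma$ by its own estimate. In law, and while it remains small, $z_n=(\xi_n^\Gamma,P_n^\Gamma-P_n)$ then obeys a recursion $z_n=\Phi_n(z_{n-1},v_n)$ that does not involve $\omega$. The input $v_n$ consists of $\epsilon\eta_n$ and the logarithm of the increment of $\dot e=\epsilon e\mu^\wedge$ over one period. These inputs are independent and identically distributed. Put $v_0=z_0$.

We have $\Phi_n(0,0)=0$, and the derivatives of $\Phi_n$ up to order four are bounded on a fixed ball, uniformly in $n$. The linearization in $z$ is block triangular, with diagonal blocks $\xi\mapsto\Lambda_n\xi$ and $\Pi\mapsto\Lambda_n\Pi\Lambda_n^\top$. By (26), its transition matrices are $\mathcal O(\lambda^{n-m})$ for some $\lambda<1$.

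Choose $\tau\in(0,1)$ with $\tau^4>\lambda$, and define the norm $\|v\|_n=\sum_{m=0}^n\tau^{n-m}|v_m|$. Since $\|v\|_m\le\tau^{m-n}\|v\|_n$,

$$\sum_{m\le n}\lambda^{n-m}\|v\|_m^j=\mathcal O(\|v\|_n^j),\qquad 1\le j\le4.\tag{27}$$

Here and below, constants are independent of $n$.

Suppose $|v_m|\le r_0$ for all $m\le n$, so that $\|v\|_m\le r_0/(1-\tau)$. For small $r_0$, variation of constants and (27) give $|z_n|=\mathcal O(\|v\|_n)$ by induction, because the quadratic remainder is absorbed in the linear bound.

Let $z_n^{(j)}$ be the Taylor term of degree $j$ of $z_n$ in $(v_0,\dots,v_n)$. Successively for $j=1,2,3$, this term solves the linearized recursion with forcing $\mathcal O(\|v\|_n^j)$. The remainder after degree $j$ solves it with forcing $\mathcal O(\|v\|_n^{j+1})$. By (27),

$$|z_n^{(j)}|=\mathcal O(\|v\|_n^j),\qquad |z_n-z_n^{(1)}-z_n^{(2)}-z_n^{(3)}|=\mathcal O(\|v\|_n^4).$$

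By polarization, the multilinear forms of the $z_n^{(j)}$ are also uniformly bounded in this norm.

Now insert the third-order expansions of the $v_m$ in $\epsilon$. Minkowski's inequality bounds every moment of their weighted norms uniformly in $n$. On the event $\max_{m\le n}|v_m|\le r_0$, the error $\xi_n^\Gamma$ is thus a cubic polynomial in $\epsilon$ plus a uniform $\mathcal O_*(\epsilon^4)$. The polynomial has no constant term, and its coefficients have uniformly bounded moments.

The complementary event has probability $\mathcal O((n+1)e^{-2c/\epsilon^2})$ for some $c>0$. Since $\xi_n^\Gamma$ is bounded, the Cauchy–Schwarz inequality makes its contribution exponentially small for $n\le e^{c/\epsilon^2}$.

Hence $\Sigma_n^\Gamma$, and likewise $\Sigma_n^{\rm L}$, is a quartic polynomial in $\epsilon$ plus a uniform $\mathcal O(\epsilon^5)$. For each $n$, Theorem 1 identifies the difference of the two polynomials. ∎

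The following is the main result.

**Theorem 3.** *Consider (24), with $H$ positive definite and not a multiple of the identity. There is an integer $n_0$, depending only on $(P_0,q,H)$ and equal to $2$ if $P_0$ is a multiple of the identity, such that the following hold.*

1. *For $n\ge n_0$, we have $V_n\succ0$ and $U_n+U_n^\top\prec0$. In particular, $\alpha_n^*<0$.*
2. *For resets $\Gamma,\tilde\Gamma$ of weights $0\le\alpha<\tilde\alpha$, there are $c,\epsilon_0>0$, independent of $\omega$, such that*
$$\Sigma_n^{\tilde\Gamma}-\Sigma_n^\Gamma\succeq c\,\epsilon^4I\qquad\text{for }0<\epsilon<\epsilon_0,\quad n_0\le n\le e^{c/\epsilon^2}.$$
*In particular, on such a range,*
$$\Sigma_n^{\rm L}\prec\Sigma_n^{\rm FO}\prec\Sigma_n^{\rm R}.$$
3. *Let $\lambda_i\in(0,1)$ solve $(1-\lambda_i)^2=qh_i\lambda_i$, and put $p_i=q\lambda_i/(1-\lambda_i)$. Then $\lambda_k>\lambda_i\lambda_j$. In an orthonormal eigenbasis of $H$, $\Delta_n(\alpha)$ converges to the diagonal matrix with entries*
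$$\frac{p_i^2}{1-\lambda_i^2}\sum_{j\ne i}\frac{(\lambda_i-\lambda_j)^2}{1-\lambda_i^2\lambda_j^2}\left(\alpha^2+\alpha\,\frac{\lambda_k-\lambda_i\lambda_j}{1-\lambda_k}\right).\tag{28}$$

*Proof.* Work in a positively oriented orthonormal eigenbasis of $H$. The bracket is the cross product, so the integrand of (18) is $q\,x_t^\top(Px_t\times x_t)=0$. Hence $\kappa_l=0$ and (23) applies.

*Isotropic prior.* Let $P_0=w_0^{-1}I$. Then $P_l=\operatorname{diag}(p_{l,i})$ with $p_{l,i}=1/w_l(h_i)$. The matrices $L_{n,l}$, $M_{n,l}$ for $l<n$, and $\operatorname{Cov}\zeta_l=P_l^--P_l$ are diagonal and positive definite.

For $M=\operatorname{diag}(m_i)$, the symmetric matrix $T_M(v)$ has zero diagonal, and $T_M(v)_{ij}=(m_j-m_i)v_k$ for cyclic $(i,j,k)$. Since $\theta_{l,k}=w_l(h_k)\zeta_{l,k}/h_k$, (23) gives

$$(\rho_l)_{ij}=(p_{l,j}-p_{l,i})\zeta_{l,k},\qquad(\bar\beta_l)_{ij}=\gamma_{l,k}(\rho_l)_{ij},$$

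$$\gamma_{l,k}=\frac12\left(1-\frac{h_j-h_i}{w_l(h_j)-w_l(h_i)}\cdot\frac{w_l(h_k)}{h_k}\right).\tag{29}$$

If $h_i=h_j$, both entries vanish and the pair is omitted. Otherwise, Lemma 4 says that $\gamma_{l,k}<0$.

The components of $\zeta_l$ are independent, so (11) and (20) are diagonal, with

$$(V_n)_{ii}=\sum_{l=1}^{n-1}\sum_{j\ne i}(L_{n,l})_{ii}^2(M_{n,l})_{jj}(p_{l,i}-p_{l,j})^2\,\mathbb E\zeta_{l,k}^2.\tag{30}$$

The entry $(U_n)_{ii}$ is the same sum with each term multiplied by $\gamma_{l,k}$. For every $i$ there is a $j$ with $h_j\ne h_i$, and then $p_{l,j}\ne p_{l,i}$. Thus $V_n\succ0$ and $U_n\prec0$ for all $n\ge2$.

*The limit.* For arbitrary $P_0$, the $P_l$ converge, and $L_{n,l}$ decays exponentially in $n-l$ by (26). By dominated convergence, $V_n$ and $U_n$ tend to the infinite sums formed with the stationary matrices. These are

$$P=\operatorname{diag}(p_i),\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad\operatorname{Cov}\zeta=qI,\qquad C^\top S^{-1}C=\operatorname{diag}\big((1-\lambda_i)^2/q\big).$$

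The contribution of $j$ to (30) becomes

$$(p_i-p_j)^2(1-\lambda_j)^2\sum_{t\ge1}\lambda_i^{2t}\sum_{m=0}^{t-1}\lambda_j^{2m}=\frac{p_i^2(\lambda_i-\lambda_j)^2}{(1-\lambda_i^2)(1-\lambda_i^2\lambda_j^2)}.$$

Furthermore, $h_j-h_i=(p_j^{-1}-p_i^{-1})(1-\lambda_i\lambda_j)$ and $p_kh_k=1-\lambda_k$. So (29) becomes

$$\gamma_k=\frac{\lambda_i\lambda_j-\lambda_k}{2(1-\lambda_k)},$$

which proves (28).

Write $\lambda_i=e^{-\vartheta_i}$, so that $qh_i=2(\cosh\vartheta_i-1)$. The function $\cosh\vartheta-1$ is increasing and strictly superadditive for $\vartheta>0$. Hence (25) implies $\vartheta_k<\vartheta_i+\vartheta_j$, that is, $\lambda_k>\lambda_i\lambda_j$. This proves part 3. The limits of $V_n$ and $-U_n$ are positive definite, which proves part 1 for arbitrary $P_0$.

*The ordering.* By part 1 and convergence, $V_n\succeq c_0I$ for some $c_0>0$ and all $n\ge n_0$. Therefore

$$\Delta_n(\tilde\alpha)-\Delta_n(\alpha)\succeq(\tilde\alpha^2-\alpha^2)c_0I.$$

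Lemma 5, applied to both resets, gives part 2. ∎

The penalty is amplified when one axis is weakly observed. Let $\sigma_i^2=\epsilon^2p_i$. When $qh_i\to0$ and $h_3/h_1\to0$, (28) shows that the leading relative increase in mean-square error about the weak axis, from L to FO, is asymptotic to $\sigma_3^4/(8\sigma_1^2)$. For a tilt accuracy of $0.1^\circ$ and a heading accuracy of $2^\circ$, this expression is about 6%. The figure illustrates the leading term only, since $\epsilon_0$ has not been made explicit.

### B. Landmark Localization with Exact Odometry

Let $g$ be the inverse pose of a vehicle with known body velocity $v_t$, so that $\dot g=-v_t^\wedge g$. Body-frame measurements of known landmarks, with isotropic noise, give an invariant system with $A_t=0$ and $Q=0$. The next result covers this structure on any group and allows the landmarks to change with time.

**Theorem 4.** *Consider an invariant system with $A_t=0$ and $Q=0$. Suppose that $H_n$ is bounded and $n^{-1}\sum_{l\le n}H_l\to\bar H\succ0$. Then, with $\theta\sim\mathcal N(0,\bar H^{-1})$,*

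$$\lim_{n\to\infty}\frac{n^2}{\log n}\Delta_n(\alpha)=\alpha^2\,\bar H^{-1}\,\mathbb E\big[T_{\bar H}(\theta)\bar H^{-1}T_{\bar H}(\theta)\big]\bar H^{-1}.\tag{31}$$

*If $\bar H$ is not ad-invariant, which is automatic on $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$, then $\alpha_n^*\to0$. In that case, for every sufficiently large $n$ and all $\epsilon$ below a threshold depending on $n$,*

$$\operatorname{tr}\Sigma_n^{\rm L}<\operatorname{tr}\Sigma_n^{\rm FO}<\operatorname{tr}\Sigma_n^{\rm R}.$$

*Proof.* Here $\kappa_l=0$. Put $\Omega_l=P_l^{-1}=P_0^{-1}+H_1+\dots+H_l=l(\bar H+o(1))$. The correction $\zeta_l=K_l\nu_l'$ has covariance $P_{l-1}-P_l=P_{l-1}H_lP_l=\mathcal O(l^{-2})$. From $\Lambda_l=P_l\Omega_{l-1}$ and $C_l^\top S_l^{-1}C_l=\Omega_{l-1}(P_{l-1}-P_l)\Omega_{l-1}$, we obtain

$$L_{n,l}=P_n\Omega_l,\qquad M_{n,l}=\Omega_l(P_l-P_n)\Omega_l.$$

Equation (11) becomes

$$\Omega_nV_n\Omega_n=\sum_{l=1}^{n-1}\mathbb E\big[T_{\Omega_l}(\zeta_l)(P_l-P_n)T_{\Omega_l}(\zeta_l)\big].$$

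The terms containing $P_n$ sum to $\mathcal O(1)$. With $e_i$ the standard basis, define the linear map $\mathcal Q(X)=\sum_{i,j}X_{ij}T_{\bar H}(e_i)\bar H^{-1}T_{\bar H}(e_j)$. The term containing $P_l$ equals $l\,\mathcal Q(P_{l-1}-P_l)+o(1/l)$. Moreover,

$$\sum_{l=1}^{n-1}l(P_{l-1}-P_l)=\sum_{l=0}^{n-2}P_l-(n-1)P_{n-1}=(\bar H^{-1}+o(1))\log n.$$

Hence $\Omega_nV_n\Omega_n=(\mathcal Q(\bar H^{-1})+o(1))\log n$.

For $U_n$, note that $\Omega_l\beta_l(\nu_l')\Omega_l=-\frac12T_{\Omega_l}(\zeta_l)+N_l(\nu_l')$ and $\mathbb E[\nu_l'\zeta_l^\top]=C_lP_{l-1}$. Lemma 3 gives

$$\mathbb E\big[\Omega_l\beta_l(\nu_l')\Omega_l\,\zeta_{l,i}\big]=-\tfrac12T_{\Omega_l}\big((P_{l-1}-P_l)e_i\big)+\tfrac12T_{H_l}(P_{l-1}e_i)=\tfrac12(X_{l,i}-X_{l-1,i}),$$

where $X_{l,i}=T_{\Omega_l}(P_le_i)$ converges as $l\to\infty$. By (20),

$$\Omega_nU_n\Omega_n=-\tfrac12\sum_i\sum_{l=1}^{n-1}(X_{l,i}-X_{l-1,i})Y_{l,i},\qquad Y_{l,i}=(P_l-P_n)T_{\Omega_l}(e_i).$$

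The $Y_{l,i}$ are bounded and $Y_{l+1,i}-Y_{l,i}=\mathcal O(1/l)$, uniformly in $n>l$. Subtract the limit from $X_{l,i}$ and sum by parts. The result is $\mathcal O(1)+\sum_{l<n}o(1/l)=o(\log n)$, which proves (31).

The expectation in (31) is positive semidefinite, and it vanishes exactly when $T_{\bar H}\equiv0$. On $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$, a nonzero translation $v$ has a nonzero nilpotent $\mathrm{ad}_v$. Such a matrix cannot be skew-adjoint for a positive definite form. The remaining claims follow from Theorem 1. ∎

### C. Isotropic Information

Both theorems exclude ad-invariant information from their strict orderings. For attitude, this is the case in which the usual reset is right.

**Proposition 1.** *Consider (24) with $H=hI$ and $h>0$, as for three orthogonal reference vectors of equal length. Then, for every $P_0$ and $n$,*

$$\Delta_n(\alpha)-\Delta_n(\tfrac12)=(\alpha-\tfrac12)^2V_n.$$

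*If $P_0$ is not a multiple of the identity, then for each $n\ge2$ and sufficiently small $\epsilon$, we have $\Sigma_n^{\rm FO}\prec\Sigma_n^{\rm L}$ and $\Sigma_n^{\rm FO}\prec\Sigma_n^{\rm R}$.*

*Proof.* As before $\kappa_l=0$, and now $T_H\equiv0$. Thus (23) gives $\bar\beta_l=\rho_l/2$ and $U_n=V_n/2$, which proves the identity. In an eigenbasis of $P_0$, formula (30) remains valid. Each $p_{l,i}$ is the same strictly increasing function of $p_{0,i}$, so $P_l$ remains anisotropic. Hence $V_n\succ0$ for $n\ge2$, and Theorem 1 applies. ∎

By continuity, FO still wins at $n=2$ for such a prior when $H$ is slightly anisotropic. The transient $n_0$ in Theorem 3 therefore cannot be removed for general priors. In model (24), the reset helps when the anisotropy of the covariance comes only from the prior, and it hurts when the anisotropy comes only from the sensors.

## VII. Conclusions and Future Work

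At small noise, the full-order reset achieves left–right equivalence by placing the estimate halfway between the two reset-free estimates. To leading order this guarantees at least their average accuracy, which supports the reset when the better handedness is unknown. In the attitude problem of Theorem 3 and the localization problem of Theorem 4, however, the matched filter without reset is strictly more accurate after a transient.

The results do not address large initial errors, such as those simulated in [1], or times beyond the horizon of Theorem 3. For bias-free inertial navigation, Theorem 2 gives the optimal weight through deterministic recursions, but we have not determined its sign. That question, and the extension of (20) to models with sensor biases, remain open.
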